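\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Eff}{\mathrm{Eff}}
\newcommand{\live}{\mathrm{live}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}
\begin{LARGE}
Noise in the pseudo-marginal random walk Metropolis: its limiting forms, their cost, and insensitivity of the optimal variance.
\end{LARGE}

\vspace{1cm}

\textbf{Abstract}
\end{center}

The standard tuning theory for pseudo-marginal algorithms takes the noise in the estimated log-likelihood to be Gaussian, with variance inversely proportional to the number of particles, $m$. We determine what replaces this when the weights may have infinite variance. For a particle filter applied to a long series from an ergodic hidden Markov model, and provided that large weights are isolated in time, we prove that the possible limit laws form a single family indexed by $\beta\in(0,1]$, and we characterise the domain of attraction of each. The noise is Gaussian for $\beta=1$. Otherwise it is right-skewed, with variance proportional to $m^{-\beta}$. For products of importance samplers the classification of data-independent limits needs no isolation condition. We then optimise the high-dimensional efficiency of the pseudo-marginal random walk Metropolis over this family. The optimal acceptance rate is of order $e^{-1/\beta}$, yet the optimal variance always lies between $8/3$ and $4$. A variance of $\pi^2/3$ with a scaling of $2.6$ is at least $80\%$ efficient for every $\beta$, and no other variance has any uniform guarantee. The non-Gaussian laws are shown to arise in a logistic random effects model and in a linear Gaussian state-space model.

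\textbf{Classification}: 65C05, 65C40, 60F05.

\section{Introduction}
The pseudo-marginal Metropolis--Hastings algorithm \citep{Beau,AR} replaces an intractable target density by a non-negative unbiased estimate. We write $W^*$ for the error in the logarithm of a freshly drawn estimate, so that $\E[e^{W^*}]=1$, and call it the \textit{noise}. For a likelihood with $T$ observations the estimate usually comes from a particle filter \citep{ADH}, or from a product of $T$ importance samplers, using $m$ samples per observation. Increasing $m$ reduces the noise but raises the cost, and the user must choose it along with the scaling of the proposal.

\citet{Pitt}, \citet{DPDK} and \citet{STRR} solve this problem under the assumption that $W^*$ is Gaussian with variance $\sigma^2\propto1/m$. For the random walk Metropolis in high dimension the optimum is $\sigma^2\approx3.283$, with an acceptance rate of about $7\%$ \citep{STRR}. \citet{BDD} justify the assumption for particle filters whose weights are bounded above and below and which forget exponentially fast. \citet{Schmon} do so for products of importance samplers whose weights have more than two moments. Weights with infinite variance, however, are a familiar hazard \citep{KSC}. There are finite-sample error bounds that tolerate heavy tails \citep[e.g.][]{Golowich}, but these do not identify the law of the noise.

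\citet{Sherlock16} showed that the optimal \textit{scaling} hardly depends on that law. He pointed out that a similar result for $m$ would need both the form of the noise and its relation to the cost, and that neither was understood outside the Gaussian setting. His own simulation produced right-skewed noise with $\sigma^2\propto m^{-0.65}$, approximately, and the optimal $m$ was nonetheless insensitive to the scaling.

We answer these questions in the limit of many observations. The noise is governed by one random variable, $A_0$, which is the weight that an ideal importance sampler would give to the true latent state. Under an isolation condition, Theorem \ref{thm.form} expresses the law of the noise in terms of the law of $A_0$ and lists all the possible limits. It requires no moments of the weights and no rate of mixing. We know of no earlier non-Gaussian limit for particle filters in the regime where $T$ and $m$ grow together. Theorem \ref{thm.tune} then shows that the optimal variance is insensitive to which limit applies, although the optimal acceptance rate can be arbitrarily small.

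Both theorems are stated and proved in Section \ref{sect.main}. Section \ref{sect.iso} examines the isolation condition, and Section \ref{sect.ex} verifies it in two statistical models. We close with a discussion of the limitations.

\section{Set-up and main theoretical results}
\label{sect.main}
\subsection{The estimator}
Let $(Z_t,Y_t)_{t\in\mathbb{Z}}$ be a stationary hidden Markov model on Polish spaces, with law $\PP$, and write $Y$ for the whole sequence of observations. The latent chain has transition kernel $F$ and invariant law $\nu$. We assume throughout that $F^k(z,\cdot)\rightarrow\nu$ in total variation for every $z$, and that the observation density $p(y|z)$ is strictly positive. The data are $Y_{1:T}$.

The filter uses a proposal $q(\cdot|z,y)$, equivalent to $F(z,\cdot)$, and weights
\[
G_t(z_{0:t}):=p(Y_t|z_t)\,\frac{\md F(z_{t-1},\cdot)}{\md q(\cdot|z_{t-1},Y_t)}(z_t).
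\]
Its particles $\xi^1_t,\dots,\xi_t^m$ are paths $z_{0:t}$. Given the past they are drawn independently from the law $\mu_t$ which selects $\xi_{t-1}^j$ with probability proportional to $G_{t-1}(\xi_{t-1}^j)$, or draws $z_0\sim\nu$ if $t=1$, and then appends a draw from $q(\cdot|z_{t-1},Y_t)$. The relative error of the likelihood estimate and the noise are
\[
L_t:=\frac{1}{p(Y_{1:t})}\prod_{r=1}^t\frac1m\sum_{i=1}^mG_r(\xi_r^i),\qquad W^*:=\log L_T .
\]
When $F(z,\cdot)=\nu$ and $q$ does not depend on $z$, the estimate is a product of $T$ independent importance sampling averages. We call this the \textit{independent case}.

An ideal filter would draw $(Z_{t-1},Z_t)$ from $\PP(Z_{t-1}\in\cdot\,|Y_{<t})$ followed by $q$. Let $A_t$ be the density of the smoothing law $\PP((Z_{t-1},Z_t)\in\cdot\,|Y)$ with respect to this ideal proposal, evaluated at the true $(Z_{t-1},Z_t)$. The density exists by Appendix \ref{app.model}, and $(A_t)$ is stationary. The ideal weight has variance $\E[A_0]-1$, which may be infinite. Define
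\[
\lambda(x):=\E[1\wedge(A_0/x)],\qquad a_t:=1\wedge(A_t/m),\qquad\bar a_t:=\E[a_t|Y].
\]
We let $T\rightarrow\infty$ with $m=m_T$ such that
\begin{equation}
\label{eq.scale}
\sup_T\,T\lambda(m)<\infty .
\end{equation}
Since $\lambda(m)\ge\lambda(1)/m$, this makes $T/m$ bounded. The \textit{isolation condition} is
\begin{equation}
\label{eq.iso}
\lim_{\epsilon\downarrow0}\limsup_{T\rightarrow\infty}\iota_T(\epsilon)=0,\qquad
\iota_T(\epsilon):=T\,\E\Big[a_0\Big\{1\wedge\Big(\sum_{0<|t|\le\epsilon T}a_t+\sum_{|t|\le\epsilon T}\bar a_t\Big)\Big\}\Big].
\end{equation}
It says that weights of order $m$ do not come in clusters and are not foretold by the data. Both conditions are unaffected if $m$ is multiplied by a constant.

\subsection{The form of the noise}
Let $\psi$ be the digamma function and $H_\beta:=\psi(1+\beta)-\psi(1)$. For $\beta\in(0,1]$, let $\cN_\beta(\sigma^2)$ be the law with
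\begin{equation}
\label{eq.family}
\log\E[e^{sW^*}]=-\frac{\sigma^2}{2}\kappa_\beta(s),\qquad
\kappa_\beta(s):=\frac{s\,\Gamma(1+\beta-s)}{H_\beta\,\Gamma(1+\beta)\,\Gamma(1-s)},\qquad\mathrm{Re}\,s<1+\beta .
\end{equation}
It has variance $\sigma^2$ and $\E[e^{W^*}]=1$, and $\cN_1(\sigma^2)=N(-\sigma^2/2,\sigma^2)$. For $\beta<1$, equation \eqref{eq.levy} below shows that it is infinitely divisible, with jumps $\log(1+x)$ of intensity proportional to $x^{-2-\beta}\md x$ on $x>0$. It is therefore a Lamperti-stable law \citep{CPP}, with positive skewness and with all polynomial moments finite. Put
\[
k_s(x):=\frac{1+sx-(1+x)^s}{x},\qquad
C_\beta:=\frac{2H_\beta\,\Gamma(1+\beta)\,\Gamma(2-\beta)}{1+\beta}.
\]
We say that \textit{the noise converges} to a non-random law if the conditional law of $W^*$ given $Y_{1:T}$ converges weakly to it, in probability.

\begin{theorem}
\label{thm.form}
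Assume \eqref{eq.scale} and \eqref{eq.iso}.
\begin{enumerate}
\item For every $s\in(0,1)$, in probability,
\[
\E\big[e^{sW^*}\,\big|\,Y_{1:T}\big]-\exp\big\{-T\,\E[k_s(A_0/m)]+Tk_s(1/m)\big\}\rightarrow0 .
\]
\item If $\lambda$ is regularly varying with index $-\beta$, where $\beta\in(0,1]$, and $C_\beta T\{\lambda(m)-1/m\}\rightarrow\sigma^2$, then the noise converges to $\cN_\beta(\sigma^2)$.
\item Conversely, if the noise converges to a law which has $\E[e^{W^*}]=1$ and is not a point mass, then the hypotheses of Part 2 hold for some $\beta\in(0,1]$ and $\sigma^2>0$.
\end{enumerate}
\end{theorem}

In Part 2, a positive limiting variance corresponds to $m=T^{1/\beta+o(1)}$, and multiplying $m$ by $c$ multiplies $\sigma^2$ by $c^{-\beta}$. The one index $\beta$ thus fixes both the shape of the noise and its cost, which is proportional to $\sigma^{-2/\beta}$.

\subsection{Insensitivity}
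We use the efficiency measure of \citet{STRR} and \citet{Sherlock16}. It applies to a stationary pseudo-marginal random walk Metropolis with scaling $\ell$ and position-independent noise, as the dimension of the target grows. The limiting acceptance rate and expected squared jumping distance are
\begin{equation}
\label{eq.J}
\alpha=\E\big[e^{W_1^*}\wedge e^{W_2^*+N}\big],\qquad J(\ell)=\ell^2\alpha,
\end{equation}
where $W_1^*$ and $W_2^*$ are copies of $W^*$, $N\sim N(-\ell^2/2,\ell^2)$, and all three are independent. The minimum in \eqref{eq.J} has second moment at most one, so $\alpha$ converges whenever the noise does. For $W^*\sim\cN_\beta(\sigma^2)$ the efficiency per unit cost is therefore
\[
\Eff_\beta(\ell,\sigma^2):=\sigma^{2/\beta}\,\ell^2\,\alpha(\ell,\sigma^2).
\]

\begin{theorem}
\label{thm.tune}
Let $\beta\in(0,1]$ and let $(\hat\ell,\hat\sigma^2)$ be any maximiser of $\Eff_\beta$.
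\begin{enumerate}
\item $2.38\le\hat\ell\le2\sqrt2$ and $8/3\le\hat\sigma^2\le4$. The same bounds on the optimal variance hold when $\ell$ is held at any value $\ell\ge2.1$.
\item $0.08\,e^{-1/\beta}\le\alpha(\hat\ell,\hat\sigma^2)\le0.235\,e^{-1/\beta}$.
\item $\Eff_\beta(2.6,\pi^2/3)>0.8\,\Eff_\beta(\hat\ell,\hat\sigma^2)$.
\item As $\beta\rightarrow0$, $\hat\sigma^2\rightarrow\pi^2/3$. The relative efficiency of any other fixed variance, or of any fixed acceptance rate, tends to zero whatever the scaling.
\end{enumerate}
\end{theorem}

The value $\pi^2/3\approx3.290$, which is forced by the heaviest tails, differs from the Gaussian optimum of $3.283$ by less than one part in four hundred.

\subsection*{Proof of Theorem \ref{thm.form}}
We size-bias the filter so that one of its paths becomes the true latent path. The fluctuations of the filter can then be read from the sequence $(A_t)$. The main task is to show that the particles cannot anticipate the large values of this sequence.

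Throughout, $f(x)$ denotes either $1\wedge x$ or $k_s(x)=s\int_0^1\{1-(1+ux)^{s-1}\}\md u$. Both are increasing and concave, so that
\begin{equation}
\label{eq.f}
0\le f(x)\le1\wedge x,\qquad|f(cx)-f(x)|\le|c-1|f(x).
\end{equation}
The finite-data versions of the ideal weight and of $A_t$ are
\[
w_t(z_{0:t}):=G_t(z_{0:t})\frac{p(Y_{t+1:T}|z_t)}{p(Y_{t:T}|Y_{1:t-1})},\qquad A_t^T:=w_t(Z_{0:t}).
\]
Suppose that $(0,T]$ is divided into blocks $I_j$ of length at most $\epsilon T$, and put $S_j:=\sum_{t\in I_j}a_t$ and $\bar S_j:=\E[S_j|Y]$. Then
\begin{equation}
\label{eq.blocks}
\sum_j\E[(S_j-1)_+]\le\sum_j\sum_{t\in I_j}\E[a_t\{1\wedge(S_j-a_t)\}]\le\iota_T(\epsilon),\qquad
\sum_j\E[\bar S_j(1\wedge\bar S_j)]\le\iota_T(\epsilon).
\end{equation}
The first inequality uses $S_j-a_t\ge S_j-1$, and the others use stationarity. The next lemma concerns the model alone and is proved in Appendix \ref{app.model}.

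\begin{lemma}
\label{lem.model}
The following hold as $T\rightarrow\infty$.
\begin{enumerate}
\item The sums $\sum_{t=1}^Ta_t$ are uniformly integrable, and $\sum_{t=1}^T|f(A_t^T/m)-f(A_t/m)|\rightarrow0$ in probability.
\item If $I=(n,n']\subseteq(0,T]$ has length of order $T$ and $\Sigma:=\sum_{t\in I}f(A_t/m)$, then $\E[\Sigma|Y,Z_{\le n}]-\E[\Sigma|Y_I]\rightarrow0$ in $L^1$.
\item $\max_{n\le T}\big|\sum_{t=1}^n\E[f(A_t/m)|Y]-n\,\E[f(A_0/m)]\big|\rightarrow0$ in probability.
\end{enumerate}
\end{lemma}

\textit{Two martingales.} Let $P$ be the joint law of the data and the particles. Set $\cF_t:=\sigma(Y_{1:t},\xi_{1:t})$ and $\cG_t:=\sigma(Y_{1:T},\xi_{1:t})$. Given $\cF_{t-1}$ and $Y_t$, the mean of $L_t/L_{t-1}$ is $\hat p(Y_t)/p(Y_t|Y_{1:t-1})$, where $\hat p$ is a probability density determined by $\cF_{t-1}$. The data come from the model, so averaging over $Y_t$ shows that $L$ is an $\cF$-martingale.

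For an integrable function $V$ of the two-sided process, write $V_t(z_{0:t}):=\E[V|Z_{0:t}=z_{0:t},Y_{1:T}]$ and
\[
U_0[V]:=\E[V|Y_{1:T}],\qquad U_t[V]:=\frac{L_{t-1}}{m}\sum_{i=1}^m(w_tV_t)(\xi_t^i).
\]
The backward recursion for $p(Y_{t+1:T}|z_t)$ gives $L_{t-1}\mu_t(w_tV_t)=U_{t-1}[V]$, so $U[V]$ is a $\cG$-martingale. This is the usual unbiasedness argument \citep[Ch.~7]{DelMoral}.

As in \citet{ADH}, define a law $Q$ by weighting $P$ by $L_T$, selecting a final particle with probability proportional to $G_T$, and calling it $Z_{0:T}$. Complete $(Z_{0:T},Y_{1:T})$ to a two-sided process using the conditional law under the model. Then
\begin{equation}
\label{eq.spine}
\E_Q[V;E]=\E_P[U_t[V];E]\qquad\mbox{for }E\in\cG_t .
\end{equation}
This is the definition of $Q$ when $t=T$, and it follows for $t<T$ from the martingale property. Taking $t=0$ shows that $(Z,Y)$ has law $\PP$ under $Q$.

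Let $\cA:=\{\sum_{t=1}^T|1\wedge(A_t^T/m)-a_t|\le1\}$, so that $\PP(\cA)\rightarrow1$. Put $U_t:=U_t[1_\cA]$ and $Q':=Q(\cdot|\cA)$, with expectation $\E'$. By \eqref{eq.spine}, $Q'$ has density $U_t/\PP(\cA)$ on $\cG_t$. Fix $K>1$, let $\tau$ be the first time that $L_t$ or $U_t$ leaves $[1/K,K]$, with $\tau=\infty$ if neither does, and set $\bar\tau:=\tau\wedge T$. Finally, define
\[
B_t:=L_{t-1}/U_{t-1},\qquad d_t:=\E'[a_t|\cG_{t-1}].
\]
Note that $B_t\le K^2$ for $t\le\bar\tau$, and that $\E'\sum_td_t$ is bounded.

We use the following \textit{crossing bound}. For a non-negative martingale with mean at most one, consider disjoint time intervals on which it starts at or below $K$ and moves by more than $\delta$. Their expected number is bounded in terms of $K$ and $\delta$ alone. This follows from Doob's upcrossing inequality applied to a grid of mesh $\delta/2$. In Appendix \ref{app.model} it is used to show that the two martingales agree at most times.

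\begin{lemma}
\label{lem.agree}
$T^{-1}\sum_{t=1}^T\E_P[\,|U_t-L_t|\,;L_t\le K]\rightarrow0$.
\end{lemma}

When $\E[A_0]=\infty$ the noise is created at a vanishing fraction of the times, so Lemma \ref{lem.agree} is not enough. The following is the key step.

\begin{lemma}
\label{lem.key}
In $Q'$-probability,
\[
\max_{t\le\bar\tau}d_t\rightarrow0,\qquad
\sum_{t\le\bar\tau}|B_t-1|\,d_t\rightarrow0,\qquad
\sum_{t\le\bar\tau}\E'[f(A_t/m)|\cG_{t-1}]-\bar\tau\,\E[f(A_0/m)]\rightarrow0 .
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$ and an integer $n$, and write $\iota:=\iota_T(2/n)$. By Lemma \ref{lem.agree} we can choose $0=t_0<\dots<t_n=T$ with $t_j/T\rightarrow j/n$ and
\begin{equation}
\label{eq.grid}
\E_P[\,|U_{t_j}-L_{t_j}|\,;L_{t_j}\le K]\rightarrow0\qquad(j<n).
\end{equation}
Let $I_j:=(t_j,t_{j+1}]$, $\Sigma_j:=\sum_{t\in I_j}f(A_t/m)$ and $V:=\Sigma_j-\E[\Sigma_j|Y_{I_j}]$. By \eqref{eq.spine},
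\[
\PP(\cA)\,\E'\big|\E'[V|\cG_{t_j}]\big|=\E_P\big|U_{t_j}[1_\cA V]\big|\le\E\big|\E[1_\cA V|Z_{0:t_j},Y_{1:T}]\big|.
\]
This tends to zero by Parts 1 and 2 of Lemma \ref{lem.model}, as does $\E|\E[V|Y]|$. Hence
\begin{equation}
\label{eq.start}
\E'\big|\E'[\Sigma_j|\cG_{t_j}]-\E[\Sigma_j|Y]\big|\rightarrow0 .
\end{equation}

Call block $j$ \textit{live} if $\tau>t_j$. In a live block let $\tau_j$ be the first $t\ge t_j$ at which one of the following holds:
\[
\mbox{(a) }t=t_{j+1},\qquad\mbox{(b) }t=\tau,\qquad\mbox{(c) }|L_t-U_t|>\delta,\qquad\mbox{(d) }d_{t_j+1}+\dots+d_{t+1}>\delta .
\]
This is a $\cG$-stopping time.

\textit{Step 1: few blocks are stopped early.} We claim that
\begin{equation}
\label{eq.few}
\sum_jP(j\ \live,\ \tau_j<t_{j+1})\le C+o(1),
\end{equation}
where $C$ depends on $K$ and $\delta$ but not on $n$. Cause (b) occurs at most once. By \eqref{eq.grid}, apart from an event of probability $o(1)$, cause (c) requires $L$ or $U$ to move by more than $\delta/3$ within the block, and the crossing bound applies. If (d) occurs without (a) or (b) then $U_{\tau_j}\ge1/K$. This event therefore has $P$-probability at most $KQ'(\sum_{I_j}d_t>\delta)\le K\E'[S_j]/\delta$, and the sum over $j$ is bounded.

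\textit{Step 2: little remains in a block once it is stopped.} For $t_j\le t\le t_{j+1}$ put
\[
R_t:=1\wedge\sum_{t<r\le t_{j+1}}a_r,\qquad N_t:=U_t[1_\cA R_t],
\]
and let $h(x):=x^2/(1+x)$. For independent non-negative $\omega_i$ with sum $\Omega$,
\begin{equation}
\label{eq.h}
\E[h(\Omega)]\le h(\E[\Omega])+\sum_i\E[h(\omega_i)].
\end{equation}
Indeed $g(x):=x/(1+x)$ is increasing, concave and subadditive. Thus $h(\Omega)\le\sum_i\omega_i\{g(\omega_i)+g(\Omega-\omega_i)\}$, and \eqref{eq.h} follows from independence and Jensen's inequality.

Under $P$ and given $\cG_{t-1}$, $N_t$ is such a sum, with mean $U_{t-1}[1_\cA R_t]\le N_{t-1}$. Since $R_t\le1$, on $\{L_{t-1}\le K\}$ we obtain
\[
\E_P[h(N_t)|\cG_{t-1}]\le h(N_{t-1})+K\,U_{t-1}\big[1_\cA R_t\{1\wedge(A_t^T/m)\}\big].
\]
At the start of a live block, $h(N_{t_j})\le N_{t_j}^2\le KU_{t_j}(1\wedge\E'[S_j|\cG_{t_j}])^2$. Sum up to $\tau_j$ and then over $j$. By \eqref{eq.start}, Part 1 of Lemma \ref{lem.model} and \eqref{eq.blocks},
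\[
\sum_j\E_P[h(N_{\tau_j});j\ \live]\le K\sum_j\E[(1\wedge\bar S_j)^2]+K\sum_j\sum_{t\in I_j}\E[a_tR_t]+o(1)\le2K\iota+o(1).
\]
Now $N_{t_{j+1}}=0$, and $x\le\gamma+(1+1/\gamma)h(x)$ for every $\gamma>0$. So \eqref{eq.spine}, \eqref{eq.blocks} and \eqref{eq.few} give
\begin{align*}
\PP(\cA)\,\E'\sum_{j\ \live}\ \sum_{\tau_j<t\le t_{j+1}}a_t&\le\iota+\sum_j\E_P[N_{\tau_j};j\ \live]\\
&\le\iota+\gamma C+2K(1+1/\gamma)\iota+o(1).
\end{align*}
The left side is unchanged if $a_t$ is replaced by $d_t$. Since $\gamma$ is arbitrary, \eqref{eq.iso} yields
\begin{equation}
\label{eq.rest}
\lim_{n\rightarrow\infty}\limsup_{T\rightarrow\infty}\ \E'\sum_{j\ \live}\ \sum_{\tau_j<t\le t_{j+1}}d_t=0 .
\end{equation}

\textit{Step 3: conclusion.} Every $t\le\bar\tau$ lies in a live block. For $t_j<t\le\tau_j$ we have $d_t\le\delta$ and $|B_t-1|\le K\delta$. As $\delta$ is arbitrary, \eqref{eq.rest} gives the first two assertions.

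For the third, let $D_j:=\sum_{t_j<t\le\tau_j}\E'[f(A_t/m)|\cG_{t-1}]$ if $j$ is live, and $D_j:=0$ otherwise. By \eqref{eq.rest} it suffices to treat $\sum_jD_j$. Since $0\le D_j\le\delta$, the martingale $\sum_j(D_j-\E'[D_j|\cG_{t_j}])$ has second moment $O(\delta)$. By \eqref{eq.rest} and \eqref{eq.start}, we may replace $\sum_j\E'[D_j|\cG_{t_j}]$ by $\sum_{j\ \live}\E[\Sigma_j|Y]$. By Part 3 of Lemma \ref{lem.model}, this is $\bar\tau\,\E[f(A_0/m)]+O(1/n)+o(1)$ in probability. Let $T\rightarrow\infty$, then $n\rightarrow\infty$, then $\delta\rightarrow0$.
\end{proof}

The last ingredient describes a single step, and is proved in Appendix \ref{app.step}.

\begin{lemma}
\label{lem.step}
Let $\bar\omega$ be the average of $m$ independent copies of a variable $\omega\ge0$ with mean one, and let $d:=\E[\omega\{1\wedge(\omega/m)\}]$. For $s\in(0,1)$,
\[
\E[\bar\omega^s]=1-\E[\omega\,k_s(\omega/m)]+k_s(1/m)+O(d^{3/2}),
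\]
where the constant depends only on $s$.
\end{lemma}

\textit{Proof of Part 1 of Theorem \ref{thm.form}}: we follow the principle of conditioning \citep{Jak}, with fractional moments in place of characteristic functions. Let $p_t:=\PP(\cA|Z_{0:t},Y_{1:T})$. By Doob's inequality $\min_tp_t\rightarrow1$ in probability. Hence $\sum_t|f(p_tA_t^T/m)-f(A_t/m)|\rightarrow0$ in probability, by \eqref{eq.f} and Lemma \ref{lem.model}. On $\cA$ this sum is at most $1+2\sum_ta_t$, so its $Q'$-mean also tends to zero. Writing $\tilde A_t:=B_tp_tA_t^T$, it follows from \eqref{eq.f} and Lemma \ref{lem.key} that, in $Q'$-probability,
\begin{equation}
\label{eq.tilde}
\sum_{t\le\bar\tau}\E'\big[\,|f(\tilde A_t/m)-f(A_t/m)|\ \big|\ \cG_{t-1}\big]\rightarrow0 .
\end{equation}

Under $P$ and given $\cG_{t-1}$, the ratio $U_t/U_{t-1}$ is an average of $m$ independent copies of a mean-one variable. By \eqref{eq.spine}, the size-biased law of that variable is the law of $\tilde A_t$ under $Q'$ given $\cG_{t-1}$. Put
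\[
M_t:=\prod_{r\le t}\E_P[(U_r/U_{r-1})^s|\cG_{r-1}],\qquad\theta:=\E[k_s(A_0/m)]-k_s(1/m).
\]
Lemmas \ref{lem.key} and \ref{lem.step}, together with \eqref{eq.tilde}, show that
\begin{equation}
\label{eq.M}
\log M_{\bar\tau}+\bar\tau\theta\rightarrow0\quad\mbox{in $Q'$-probability}.
\end{equation}

Let $c:=\exp(-1-\sup_TT|\theta|)$, and let $\tau'$ be the largest $t\le\bar\tau$ with $M_t\ge c$. This is a stopping time because $M$ is predictable and decreasing. Since $U_t^s/M_t$ is a $P$-martingale up to $\bar\tau$,
\[
\E_P[U_{\tau'}^s/M_{\tau'}\,|\,Y_{1:T}]=U_0^s\rightarrow1 .
\]
Consider the event that $\tau'=T<\tau$ and $|1/M_T-e^{T\theta}|\le\delta$. Its complement splits into two events in $\cG_{\tau'}$. On the first, $L_{\tau'}$ or $U_{\tau'}$ exceeds $K$, which has $P$-probability at most $2/K$. The second has $Q'$-probability at most $2/K+o(1)$. This follows from \eqref{eq.M}, because $L$ and $U$ are the density processes of $Q$ and $Q(\cdot\cap\cA)$ in their respective filtrations, and so each falls below $1/K$ with $Q'$-probability at most $1/\{K\PP(\cA)\}$. For any $E\in\cG_{\tau'}$, H\"older's inequality gives
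\[
\E_P[U_{\tau'}^s+U_T^s;E]\le2\,Q'(E)^sP(E)^{1-s}.
\]
Therefore
\[
\limsup_T\ \E_P\big|e^{T\theta}\,\E_P[U_T^s|Y_{1:T}]-1\big|\le\delta+O(K^{-s}+K^{s-1}).
\]
Let $\delta\rightarrow0$ and $K\rightarrow\infty$, and note that $\E_P|L_T^s-U_T^s|\le\{1-\PP(\cA)\}^s\rightarrow0$.

\textit{Proof of Part 2 of Theorem \ref{thm.form}}: the laws on $[0,\infty)$ with mean at most one form a weakly compact set. On this set the moments of order $s\in(0,1)$ are continuous and determine the law. So the noise converges if and only if these moments converge in probability to those of the limit.

We have $k_s(x)=\int_0^\infty(x\wedge c)\{-k_s''(c)\}\md c$, where
\[
-k_s''(c)=s(1-s)(2-s)\int_0^1u^2(1+uc)^{s-3}\md u .
\]
Since $c\lambda(cm)/\lambda(m)\le1\vee c$, dominated convergence and the beta integral give
\begin{equation}
\label{eq.asym}
\frac{\E[k_s(A_0/m)]}{\lambda(m)}\rightarrow\int_0^\infty c^{1-\beta}\{-k_s''(c)\}\md c=\frac{\Gamma(2-\beta)}{1+\beta}\,\frac{s\,\Gamma(1+\beta-s)}{\Gamma(1-s)}=\frac{C_\beta}{2}\kappa_\beta(s).
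\end{equation}
If $\beta<1$ then $T/m\rightarrow0$. If $\beta=1$ then $mk_s(1/m)\rightarrow C_1\kappa_1(s)/2$. In both cases $T\theta\rightarrow\sigma^2\kappa_\beta(s)/2$, as required.

For $\beta<1$, integrating by parts twice in \eqref{eq.asym} and using $\kappa_\beta''(0)=-2$ gives the representation announced earlier:
\begin{equation}
\label{eq.levy}
\kappa_\beta(s)=\frac{2\int_0^\infty\{1+sx-(1+x)^s\}\,x^{-2-\beta}\md x}{\int_0^\infty\log^2(1+x)\,x^{-2-\beta}\md x}.
\end{equation}

\textit{Proof of Part 3 of Theorem \ref{thm.form}}: by Part 1, $T\theta$ has a limit $\kappa(s)>0$, and $\kappa(s)\rightarrow0$ as $s\uparrow1$. It is enough to prove regular variation, since \eqref{eq.asym} then gives the convergence of $T\{\lambda(m)-1/m\}$. If $\E[A_0]<\infty$ then $\lambda(x)\sim\E[A_0]/x$ and we are done. Otherwise $T/m\rightarrow0$ by \eqref{eq.scale}.

The measures $\Pi_T(\md x):=T(1\wedge x)\PP(A_0/m\in\md x)$ have bounded mass. Any weak limit point $\Pi$ on $[0,\infty]$ satisfies $\kappa(s)=\int k_s(x)/(1\wedge x)\,\Pi(\md x)$. In particular $\kappa(s)\ge s\Pi\{\infty\}$, so $\Pi\{\infty\}=0$. Moreover
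\[
-\kappa''(s)=\int_{[0,\infty)}(1+x)^s\,\frac{\log^2(1+x)}{x(1\wedge x)}\,\Pi(\md x),
\]
which determines $\Pi$ by the uniqueness of Laplace transforms. Hence $\Pi_T\rightarrow\Pi\neq0$, and for every $c>0$,
\[
T\lambda(cm_T)\rightarrow\int\frac{1\wedge(x/c)}{1\wedge x}\,\Pi(\md x)\in(0,\infty).
\]
A monotone function $\lambda$ with this property, where $m_T\rightarrow\infty$, is regularly varying, and the limit is a multiple of a power $c^{-\beta}$ \citep[Section VIII.8]{Feller}. Here $\beta\le1$ because $x\lambda(x)$ increases, and $\beta>0$ because the limit vanishes as $c\rightarrow\infty$.

\subsection*{Proof of Theorem \ref{thm.tune}}
Put $r(u):=\frac14+u^2$ and $\Psi(u):=\mathrm{Re}\,\kappa_\beta(\frac12+iu)$. The characteristic function of the Cauchy law gives $x\wedge y=\int x^{1/2+iu}y^{1/2-iu}\{2\pi r(u)\}^{-1}\md u$. Substituting this into \eqref{eq.J},
\begin{equation}
\label{eq.alpha}
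\alpha(\ell,\sigma^2)=\int_{-\infty}^\infty\exp\Big\{-\frac{\ell^2}{2}r(u)-\sigma^2\Psi(u)\Big\}\frac{\md u}{2\pi r(u)} .
\end{equation}
In particular $\alpha(\ell,0)=2\Phi(-\ell/2)$, where $\Phi$ is the standard Gaussian distribution function; we write $\phi$ for its density. The following bounds are proved in Appendix \ref{app.psi}.

\begin{lemma}
\label{lem.psi}
Let $\Psi_0:=\kappa_\beta(\frac12)$ and $\Psi_2:=-\kappa_\beta''(\frac12)/2$. Then $\Psi_0\le\Psi(u)\le\Psi_0+\Psi_2u^2$, and
\[
\max\Big(\frac14,\frac{3}{\pi^2}4^{-\beta}\Big)\le\beta\Psi_0\le\frac3{\pi^2},\qquad
\beta\Big(\Psi_0+\frac{\Psi_2}{8}\Big)\le\frac38,\qquad
\Psi_2\le18.3\,\beta\,\Psi_0 .
\]
\end{lemma}

Maximisers exist because $\Eff_\beta\le\sigma^{2/\beta}e^{-\sigma^2\Psi_0}\ell^2e^{-\ell^2/8}$. Write $\langle\cdot\rangle$ for expectation under the probability density proportional to the integrand in \eqref{eq.alpha}. The conditions for a stationary point in $\ell$ and in $\sigma^2$ are, respectively,
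\begin{equation}
\label{eq.foc}
\ell^2\langle r\rangle=2\qquad\mbox{and}\qquad\beta\sigma^2\langle\Psi\rangle=1 .
\end{equation}

\textit{Proof of Part 1 of Theorem \ref{thm.tune}}: \citet[proof of Theorem 1]{Sherlock16} shows that, for any noise with a density, $\md\log J/\md\ell$ is at least its value in the absence of noise. This implies $\hat\ell\ge2.38$, and in our notation it reads
\[
\langle r\rangle\le\frac{\phi(\ell/2)}{2\ell\,\Phi(-\ell/2)} .
\]
The right side is the value of $\langle r\rangle$ at $\sigma^2=0$, so it decreases in $\ell$. It is below $3/8$ at $\ell=2.1$. Thus $\langle u^2\rangle\le1/8$ for $\ell\ge2.1$, and Lemma \ref{lem.psi} gives $1/4\le\beta\langle\Psi\rangle\le3/8$. The bounds on the variance follow from \eqref{eq.foc}, and so does $\hat\ell^2\le8$, since $r\ge1/4$.

\textit{Proof of Part 2 of Theorem \ref{thm.tune}}: by Jensen's inequality and \eqref{eq.foc},
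\[
\frac{2\Phi(-\hat\ell/2)}{\alpha(\hat\ell,\hat\sigma^2)}=\langle e^{\hat\sigma^2\Psi}\rangle\ge e^{1/\beta},
\]
and $2\Phi(-1.19)<0.235$. In the other direction, suppose that $\ell^2\le8$ and $\beta\sigma^2\Psi_0\le1$, as is the case at the optimum. Then $\sigma^2\Psi(u)\le1/\beta+18.3u^2$, and so
\begin{equation}
\label{eq.lower}
\alpha(\ell,\sigma^2)\ge e^{-1/\beta}e^{18.3/4}\,2\Phi(-\sqrt{44.6}/2)>0.08\,e^{-1/\beta}.
\end{equation}

\textit{Proof of Part 3 of Theorem \ref{thm.tune}}: let $x:=\pi^2/(3\hat\sigma^2)$ and $y:=2.6^2/\hat\ell^2$. Jensen's inequality and \eqref{eq.foc} give
\[
\log\frac{\Eff_\beta(\hat\ell,\hat\sigma^2)}{\Eff_\beta(2.6,\pi^2/3)}\le(y-1-\log y)+\frac{x-1-\log x}{\beta}.
\]
By Part 1, $y\in[0.845,1.194]$, so the first term is below $0.02$. Also $\langle u^2\rangle=2/\hat\ell^2-1/4\le0.1031$. Since $x=\pi^2\beta\langle\Psi\rangle/3$, Lemma \ref{lem.psi} gives
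\begin{equation}
\label{eq.x}
\max(\pi^2/12,\,4^{-\beta})\le x\le\min(\pi^2/8,\,1+1.9\beta).
\end{equation}
If $x\le1$, the second term is at most $\log^2x/(2\beta)\le\frac12\log(12/\pi^2)\log4<0.14$. If $x>1$, it is at most $1.9\{1-\log x/(x-1)\}$, which increases in $x$ and is below $0.2$ at $x=\pi^2/8$. Finally, $e^{-0.22}>0.8$.

\textit{Proof of Part 4 of Theorem \ref{thm.tune}}: the limit of $\hat\sigma^2$ follows from \eqref{eq.x}. For any $(\ell,\sigma^2)$ put $v:=\beta\sigma^2\Psi_0$, so that $\alpha(\ell,\sigma^2)\le e^{-\ell^2/8-v/\beta}$. Comparing this with \eqref{eq.lower} at $\ell^2=8$ and $v=1$, the relative efficiency is at most an absolute constant times $(ve^{1-v})^{1/\beta}$. For a fixed variance, $v\rightarrow3\sigma^2/\pi^2$. For a fixed acceptance rate, $v\le\beta\log(1/\alpha)\rightarrow0$. The bound tends to zero whenever the limit of $v$ differs from one.

\section{The isolation condition}
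\label{sect.iso}
The first sum in \eqref{eq.iso} is a version of the anti-clustering condition $D'$ of extreme value theory \citep{Lead}. The second excludes models in which a few outlying observations create much of the noise.

The condition is automatic when $\E[A_0]<\infty$. In that case $Ta_0$ is dominated by a multiple of $A_0$, and the two sums have mean $O(\epsilon)$. Theorem \ref{thm.form} then gives Gaussian noise with variance $\lim T(\E[A_0]-1)/m$, in agreement with \citet{BDD}.

In the independent case the terms with $t\ne0$ contribute $O(\epsilon)$, so, under \eqref{eq.scale}, the condition is equivalent to $T\,\E[\bar a_0^2]\rightarrow0$. Here both of our hypotheses are necessary, and the classification is unconditional.

\begin{proposition}
\label{prop.ind}
In the independent case, suppose that for some sequence $m_T$ the noise converges to a law which has $\E[e^{W^*}]=1$ and is not a point mass. Then \eqref{eq.scale} and \eqref{eq.iso} hold, and the limit is $\cN_\beta(\sigma^2)$ for some $\beta\in(0,1]$.
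\end{proposition}

\begin{proof}
Let $\omega$ be an importance weight for $Y_t$, normalised to have mean one. Let $\bar\omega$ be the average of $m$ such weights and put $e_t:=1-\E[\sqrt{\bar\omega}\,|Y_t]$. The $e_t$ are independent and identically distributed, and $\prod_t(1-e_t)$ converges in probability to a constant $e^{-c}>0$. Taking first and second moments gives $T\E[e_1]\rightarrow c$ and $T\E[2e_1-e_1^2]\rightarrow2c$. Hence $T\E[e_1^2]\rightarrow0$.

Now $\sqrt x$ is a positive mixture of the functions $1-e^{-ux}$. Applying $z^m-1\ge m(z-1)$ with $z=\E[e^{-u(\omega-1)/m}|Y_t]$, we find
\[
e_t\ge m\,\E\Big[1-\sqrt{1+(\omega-1)/m}\ \Big|\ Y_t\Big]\ge\E\Big[\frac{(\omega-1)^2}{4(2m+\omega)}\ \Big|\ Y_t\Big].
\]
Since $\omega$ is not identically one, $m\E[e_1]$ is bounded away from zero, and so $T/m$ is bounded. Splitting at $\omega=2$ gives $\bar a_t=\E[\omega\{1\wedge(\omega/m)\}|Y_t]\le2/m+48e_t$. Both conditions follow, and Part 3 of Theorem \ref{thm.form} applies.
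\end{proof}

\section{Examples}
\label{sect.ex}
In both examples we find the tail of $A_0$. If $\PP(A_0>x)$ is regularly varying with index $-\beta_0<0$ then, by Karamata's theorem, $\lambda(x)=x^{-1}\int_0^x\PP(A_0>u)\md u$ is regularly varying with index $-(1\wedge\beta_0)$.

\subsection{Logistic random effects with a Laplace proposal}
Let $Z_t\sim N(\mu,\varsigma^2)$ independently, and let $Y_t$ be binomial with $n$ trials and log-odds $Z_t$. Write $\hat z_y$ for the posterior mode given $y$, write $\hat p_y$ for the corresponding success probability, and put $\mathcal{I}_y:=n\hat p_y(1-\hat p_y)$. The Laplace proposal is Gaussian with mean $\hat z_y$ and precision $\varsigma^{-2}+\mathcal{I}_y$.

As $|z|\rightarrow\infty$, the log-posterior has derivative $-z/\varsigma^2+O(1)$ and the log-weight has derivative $\mathcal{I}_yz+O(1)$. Each tail of the posterior therefore contributes to $\PP(A_0>x|Y_0=y)$ a regularly varying function with index $-1/(\varsigma^2\mathcal{I}_y)$. There are finitely many values of $y$, so $\bar a_0\rightarrow0$ uniformly and \eqref{eq.scale} implies \eqref{eq.iso}. Theorem \ref{thm.form} applies with
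\[
\beta=1\wedge\frac{1}{\varsigma^2\max_y\mathcal{I}_y}.
\]
For $n=10$, $\mu=0$ and $\varsigma^2=1$, this is $\beta=2/5$. A positive limiting variance then corresponds to $m=T^{5/2+o(1)}$, and the optimal acceptance rate lies between $0.6\%$ and $2\%$.

\subsection{A linear Gaussian state-space model}
Let $Z$ be a stationary scalar Gaussian autoregression of order one, observed with independent additive Gaussian errors. Let $q(\cdot|z,y)=N(c_1z+c_2y,\varsigma^2)$. Then
\[
\log A_0=\mbox{constant}+\tfrac12(\zeta_1^2+\zeta_2^2-\varepsilon_1^2-\varepsilon_2^2).
\]
Here $\zeta_1$ is the standardised residual of $Z_{-1}$ given $Y_{<0}$, $\zeta_2:=(Z_0-c_1Z_{-1}-c_2Y_0)/\varsigma$, and $\varepsilon_1,\varepsilon_2$ are orthonormal residuals of $(Z_{-1},Z_0)$ given $Y$. On the Hilbert space of centred Gaussian variables, let $\Lambda$ be the largest eigenvalue of the operator $\mathsf{C}:=\sum_i(\zeta_i\otimes\zeta_i-\varepsilon_i\otimes\varepsilon_i)$. If $\Lambda<1$ then $\E[A_0]<\infty$. On the other hand $\Lambda\ge\mathrm{Var}[\zeta_2]-1$, so $\Lambda>1$ whenever the proposal variance is less than half the mean squared error of the proposal mean.

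\begin{proposition}
If $\Lambda>1$ then $\lambda$ is regularly varying with index $-\beta$, where $\beta=1/\Lambda$, and \eqref{eq.scale} implies \eqref{eq.iso}.
\end{proposition}

\begin{proof}
On the orthogonal complement of $\zeta_2$ the quadratic form of $\mathsf{C}$ is at most the squared norm. So $\Lambda$ is simple and the other eigenvalues are at most one. Let $\upsilon_0$ be the corresponding unit eigenvector. Then $A_0$ is the product of $e^{\Lambda\upsilon_0^2/2}$, whose tail is regularly varying with index $-1/\Lambda$, and an independent variable with finite moments of all positive orders below one. By the lemma of \citet{Breiman}, the tail of $A_0$ is regularly varying with the same index.

Let primes denote quantities computed from a copy of $Z$ that is conditionally independent given $Y$, so that $\E[a_0\bar a_t]=\E[a_0a_t']$. Let $\upsilon_t$ be the time shift of $\upsilon_0$. Correlations decay geometrically, so stationarity rules out $\upsilon_t=\pm\upsilon_0$ for $t\ne0$. If $\upsilon_t'=\pm\upsilon_0$ for some $t$, then $\upsilon_0$ is a function of $Y$ and is orthogonal to $\varepsilon_1$ and $\varepsilon_2$. In that case $\Lambda\upsilon_0=\mathsf{C}\upsilon_0$ lies in the span of $\zeta_1$ and $\zeta_2$. This is impossible, because $(Z_{-1},Z_0)$ has a non-singular covariance given $Y$.

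It follows that the operators for $\log(A_0A_t)$, $t\neq0$, and for $\log(A_0A_t')$ have largest eigenvalue below $2\Lambda$. So for each fixed $t\ne0$ there is a $\gamma\in(\beta,1)$ with $\E[(A_0A_t)^{\gamma/2}]<\infty$, whence $\E[a_0a_t]=O(m^{-\gamma})=o(1/T)$. The same holds for $\E[a_0a_t']$, including at $t=0$.

For large $|t|$, let $\rho_t$ be the largest canonical correlation between the Gaussian vectors on which the two factors depend. It decays geometrically. The hypercontractive inequality of \citet{Nelson} bounds the mean of the product by the product of the $L^{1+\rho_t}$ norms, and hence by $\lambda(m)^{2/(1+\rho_t)}$. This is $O(T^{-4/3})$ once $\rho_t\le1/2$, and $O(T^{-2})$ once $|t|\ge\log^2T$. Summing over $t$ gives $\iota_T(\epsilon)=O(\epsilon)+o(1)$.
\end{proof}

\section{Discussion}
A single index determines the shape of the noise, the rate at which extra particles reduce it, and the order of the optimal acceptance rate. It has very little effect on the optimal scaling or the optimal variance. Within this theory, then, tuning by the variance of the log-likelihood estimate survives heavy-tailed weights, whereas tuning to an acceptance rate of $7\%$ does not.

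The family \eqref{eq.family} also ties the skewness to the cost. The skewness is
\[
\frac{3\{\psi'(1)-\psi'(1+\beta)-H_\beta^2\}}{2H_\beta\,\sigma},
\]
which is about $0.62$ for $\beta=0.65$ and $\sigma^2=0.74$. With this exponent and this median variance, \citet{Sherlock16} found a median skewness of $0.52$ across the posterior, with a central $95\%$ range of $0.32$ to $0.75$. His estimator is a single average, so Theorem \ref{thm.form} does not cover it and the agreement is only suggestive.

Theorem \ref{thm.form} assumes multinomial resampling at every step and data generated by the model. It treats the values of $m$ allowed by \eqref{eq.scale}, and it does not describe the noise when large weights cluster or when a few outliers dominate. It gives no rate of convergence, and $\sigma^2$ is the variance of the limit law: we have not shown that the variance at finite $T$ converges to it.

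Theorem \ref{thm.tune} inherits the assumptions behind \eqref{eq.J}, and one further caveat applies. For $\beta<1$ we have $\E[e^{2W^*}]=\infty$, and a chain with such noise typically has infinite asymptotic variances in any fixed dimension \citep{Sherlock24}. The function $J$ is still the speed of the diffusion limit of \citet{STRR}, which needs no second moment. Theorem \ref{thm.tune} should therefore be read as advice for high-dimensional runs lasting a bounded number of relaxation times. Where a heavier-tailed proposal can restore $\beta=1$, it also lowers the growth of $m$ from $T^{1/\beta+o(1)}$ to $T^{1+o(1)}$, which for large $T$ is worth more than any retuning.

\appendix
\section{Proofs of Lemmas \ref{lem.model} and \ref{lem.agree}}
\label{app.model}
\textit{Forgetting.} Write $\|\cdot\|$ for the total variation norm. Under our assumptions on $F$ and $p(y|z)$, filters started from any two initial laws merge in total variation \citep{vH}. Consequently
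\[
\Delta(k):=\E\big\|\PP(Z_k\in\cdot\,|Z_0,Y_{1:k})-\PP(Z_k\in\cdot\,|Y_{1:k})\big\|\rightarrow0 .
\]
Let $0\le t\le T-k$. The law of $Z_{t+k}$ given $(Z_{0:t},Y_{1:t+k})$ is, in mean, within $\Delta(k)$ of its law given $Y_{t+1:t+k}$. By averaging, so is its law given $Y_{1:t+k}$. Hence, given $Y_{1:t+k}$, the joint law of $Z_{0:t}$ and $Z_{t+k}$ is in mean within $2\Delta(k)$ of the product of its marginals. By the Markov property, $\PP(Z_{0:t}\in\cdot\,|Y_{1:T},Z_{t+k:T})$ is then in mean within $2\Delta(k)$ of $\PP(Z_{0:t}\in\cdot\,|Y_{1:t+k})$. Averaging once more,
\begin{align}
\E\big\|\PP(Z_{0:t}\in\cdot\,|Y_{1:T})-\PP(Z_{0:t}\in\cdot\,|Y_{1:t+k})\big\|&\le2\Delta(k),\label{eq.lag}\\
\E\big\|\PP(Z_{0:t}\in\cdot\,|Y_{1:T},Z_{t+k:T})-\PP(Z_{0:t}\in\cdot\,|Y_{1:T})\big\|&\le4\Delta(k).\label{eq.mix}
\end{align}

\textit{Existence of $A_t$.} Let $\PP_z$ be the law of $Y_{>0}$ given $Z_0=z$, and let $\PP_\nu$ be its unconditional law. Suppose that $\PP_\nu(E)=0$. Since $p(y|z)>0$, for $\nu$-almost every $z'$ the section of $E$ at $y_{1:k}$ is $\PP_{z'}$-null for almost every $y_{1:k}$. Thus $\PP_z(E)\le\|F^k(z,\cdot)-\nu\|\rightarrow0$. So $\PP_z$ has a density $\varrho(z,\cdot)$ with respect to $\PP_\nu$. Define
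\[
\varrho_T:=\varrho(\cdot,Y_{>T}),\qquad\pi_T:=\PP(Z_T\in\cdot\,|Y_{\le T}),\qquad\pi_{t,T}:=\PP(Z_T\in\cdot\,|Z_{\le t},Y_{\le T}),
\]
and $\chi_t:=p(Y_{1:t}|Y_{\le0})/p(Y_{1:t})$. Apply Bayes' formula first to $Y_{t:T}$ and then to $Y_{>T}$. This shows that $A_t$ exists and that
\begin{equation}
\label{eq.ratio}
\frac{A_t}{A_t^T}=\frac{\chi_{t-1}}{\chi_T}\,\frac{\pi_{t,T}(\varrho_T)}{\pi_T(\varrho_T)},
\end{equation}
with every factor almost surely positive and finite.

\textit{Proof of Part 1 of Lemma \ref{lem.model}}: with $n$ blocks, $\sum_ta_t\le n+\sum_j(S_j-1)_+$. Uniform integrability then follows from \eqref{eq.blocks} and \eqref{eq.iso}.

By the absolute continuity just proved, the likelihood ratio $\chi_t$ converges almost surely to a positive finite limit. For fixed $y$ with $\varrho(\cdot,y)\in L^1(\nu)$, the reverse martingale $\pi_{-k,0}(\varrho(\cdot,y))$ converges almost surely. Its limit is $\pi_0(\varrho(\cdot,y))$, because $\E\|\pi_{-k,0}-\pi_0\|\le2\Delta(k)$. The joint law of $(Z,Y)_{\le0}$ and $Y_{>0}$ is absolutely continuous with respect to the product of its marginals, so we may substitute $y=Y_{>0}$.

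By \eqref{eq.ratio} and stationarity, $\max_{t\le T}|\log(A_t/A_t^T)|$ is therefore tight. The same maximum over $k\le t\le T-k$ tends to zero in probability as $k\rightarrow\infty$, uniformly in $T$. The claim follows from \eqref{eq.f}, since $\sum_ta_t$ is tight and each single $a_t$ tends to zero in probability.

\textit{Proof of Part 2 of Lemma \ref{lem.model}}: let $A_t^I$ be the analogue of $A_t^T$ for the data $Y_I$, and put
\[
\Sigma':=R\wedge\sum_{n+k<t\le n'-k}f(A_t^I/m).
\]
By the argument for Part 1, $\limsup_T\E|\Sigma-\Sigma'|$ tends to zero as $R\rightarrow\infty$, uniformly in $k$. The variable $\Sigma'$ is a function of $Y_I$ and $Z_{n+k:n'-k}$, so
\[
\E[\Sigma'|Y,Z_{\le n},Z_{\ge n'}]=\E[\Sigma'|Y_I,Z_n,Z_{n'}].
\]
Apply \eqref{eq.mix} three times: to separate $Z_n$ from $Z_{n+k:n'}$, then $Z_{n'}$ from $Z_{n+k:n'-k}$, and $Z_n$ from $Z_{n'}$. This shows that the right side is within $12R\Delta(k)$ of $\E[\Sigma'|Y_I]$ in $L^1$. Let $T$, then $k$, then $R$ tend to infinity.

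\textit{Proof of Part 3 of Lemma \ref{lem.model}}: by monotonicity it suffices to treat $n=\lfloor uT\rfloor$ for fixed $u$. Divide $(0,n]$ into a fixed number of nearly equal blocks of length at most $\epsilon T$, and let $\bar\Sigma_j$ be the block sums of $\E[f(A_t/m)|Y]$. By \eqref{eq.blocks}, replacing each by $1\wedge\bar\Sigma_j$ changes the total by at most $\iota_T(\epsilon)$ in $L^1$. By Part 2 and the mixing of $Z$, the truncated sums for non-adjacent blocks are asymptotically uncorrelated. The variance of their total is thus at most $3\sum_j\E[(1\wedge\bar\Sigma_j)^2]+o(1)\le3\iota_T(\epsilon)+o(1)$. Let $\epsilon\rightarrow0$.

\textit{Proof of Lemma \ref{lem.agree}}: since $\E_P|U_t-U_t[1]|=1-\PP(\cA)$, we may replace $U_t$ by $U_t[1]=\E_P[L_T|\cG_t]$. For $t\le T-k$, the variable $\E_P[L_{t+k}|\cG_t]$ is given by the same formula as $U_t[1]$, with horizon $t+k$ in $w_t$. By unbiasedness, the $L^1$ distance between the two is at most the left side of \eqref{eq.lag}. Next, by Jensen's inequality and the $\cF$-martingale property,
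\[
\E_P\big[\,|\E_P[L_{t+k}|\cG_t]-L_t|\,;L_t\le K\big]\le2\,\E_P[(L_t-L_{t+k})_+;L_t\le K].
\]
Apply the crossing bound to each residue class of $t$ modulo $k$. For any $\delta>0$, the average of the right side over $t$ is then at most $2\delta+O(k/T)$. Let $T\rightarrow\infty$, and then let $\delta\rightarrow0$ and $k\rightarrow\infty$.

\section{Proof of Lemma \ref{lem.step}}
\label{app.step}
By Cauchy--Schwarz, $1\le md\,\E[1\vee(\omega/m)]$, so $1/m\le2d$. Truncating $\omega$ at $m$ gives $\E|\bar\omega-1|\le\sqrt d+2d\le3\sqrt d$. For $u\ge1$, the inequality $e^{-x}-1+x\le x\wedge x^2$ gives $\E[e^{-u\bar\omega}]\le e^{-u+u^2d}$. Taking $u=d^{-1/2}$ shows that $\PP(\bar\omega<1/2)=O(d^{3/2})$. We may therefore replace $x^s$ by a function $\varphi$ on $\mathbb{R}$ which equals it on $[1/2,\infty)$ and has three bounded derivatives. The remainder $\rho(x,y):=\varphi(x+y)-\varphi(x)-\varphi'(x)y$ satisfies
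\begin{equation}
\label{eq.rho}
|\rho(x,y)-\rho(1,y)|\le C|x-1|\,(|y|\wedge y^2).
\end{equation}

Let $\delta_j:=(\omega_j-1)/m$ and $x_j:=1+\delta_1+\dots+\delta_j$. Then $\E|x_j-1|\le3\sqrt d$ and $m\E[|\delta_1|\wedge\delta_1^2]\le3d$. By independence and \eqref{eq.rho},
\[
\E[\varphi(\bar\omega)]-1=\sum_{j=1}^m\E[\rho(x_{j-1},\delta_j)]=m\,\E[\rho(1,\delta_1)]+O(d^{3/2}).
\]
Since $\E[\delta_1]=0$, we have $\E[\rho(1,\delta_1)]=\E[\rho(1-1/m,\omega/m)]-\rho(1-1/m,1/m)$. By \eqref{eq.rho}, replacing $1-1/m$ by $1$ changes $m$ times this quantity by $O(d/m)$. It remains to note that $\rho(1,y)=-yk_s(y)$ for $y\ge0$.

\section{Proof of Lemma \ref{lem.psi}}
\label{app.psi}
For $\beta=1$ we have $\Psi=r$ and the claims are immediate, so let $\beta<1$. Write $1+x=e^{2y}$, and let $\mathcal{Z}$ be the denominator in \eqref{eq.levy}. Then
\[
\Psi(u)-\Psi_0=\frac{2}{\mathcal{Z}}\int_0^\infty\{1-\cos(2uy)\}\,e^y\,x^{-2-\beta}\md x,
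\]
which lies between $0$ and $\Psi_2u^2$. Also
\[
\Psi_0=\frac1{\mathcal{Z}}\int_0^\infty\tanh(y/2)\,x^{-1-\beta}\md x,\qquad
\Psi_2=\frac1{\mathcal{Z}}\int_0^\infty\frac{2y^2}{\sinh y}\,x^{-1-\beta}\md x .
\]
Let $\E_\beta$ denote expectation under the probability density $4y^2x^{-2-\beta}/\mathcal{Z}$ for $x$. Integrating by parts and using $x^2/(1+x)=4\sinh^2y$,
\[
\beta\Psi_0=\E_\beta\Big[\frac{\cosh y-1}{2y^2}\Big],\qquad\beta\Psi_2=\E_\beta\Big[\frac{2\sinh y}{y}-\cosh y\Big].
\]
The first integrand is at least $1/4$ and increases in $x$, while the law of $x$ decreases stochastically in $\beta$. So $\beta\Psi_0$ is at least $1/4$ and decreases in $\beta$. By \eqref{eq.family},
\[
\beta\Psi_0=\frac{\beta}{2H_\beta}\,\frac{\Gamma(1/2+\beta)}{\Gamma(1/2)\,\Gamma(1+\beta)},
\]
which tends to $3/\pi^2$ as $\beta\rightarrow0$. It is at least $4^{-\beta}\,3/\pi^2$, because $H_\beta\le\beta\pi^2/6$ and $\psi(1+\beta)-\psi(1/2+\beta)\le\log4$.

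Next, the integrand for $\beta(\Psi_0+\Psi_2/8)$ is
\[
\sum_{j\ge0}\Big\{\frac{1}{2(2j+2)!}-\frac{2j-1}{8(2j+1)!}\Big\}y^{2j}.
\]
Its constant term is $3/8$ and no other coefficient is positive.

Finally, differentiating $\log\kappa_\beta$ twice at $s=1/2$ gives $\Psi_2/\Psi_0=2D-D^2/2+D'/2$, where
\[
D:=\psi(\tfrac12+\beta)-\psi(\tfrac12)\le\frac{\pi^2}{2}\beta,\qquad D':=\psi'(\tfrac12)-\psi'(\tfrac12+\beta)\le14\,\zeta(3)\,\beta .
\]
Hence $\Psi_2/\Psi_0\le\{\pi^2+7\zeta(3)\}\beta<18.3\,\beta$.

\end{document}
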